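# Deep GaLU Networks Have a Benign Landscape at the Memorization Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep linear networks have no bad local minima, but they can only fit linear functions. Comparable guarantees for deep non-linear networks ask for a layer with one neuron per example, although $m$ examples in dimension $d$ can be memorized with about $m/d$ neurons. We close this gap for the Gated Linear Unit (GaLU) networks of Fiat, Malach and Shalev-Shwartz, with all layers trained. For any fixed depth and output dimension, a first layer of $\tilde O(m/d)$ random gates makes every sublevel set of every convex loss connected, for almost all inputs and for all labels. For the square loss and a scalar output, $O(m/d+\log m)$ gates make every local minimum global, for almost all inputs and labels, **whatever the depth**. Some labels must be excluded from the second result, since we construct bad local minima at widths up to order $\sqrt m$. Finally, we show that in the noisy leaky ReLU model of Soudry and Carmon, $2\lceil m/d\rceil$ first-layer neurons make every smooth critical point a global minimum or a strict saddle, at any depth.

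## 1 Introduction

The training loss of a deep network is far from convex, and yet local search usually drives it to zero. The cleanest explanation is available for linear networks, where depth creates no bad local minima [9, 12]. For standard non-linear networks, statements of this kind require a very wide layer. With $m$ examples, about $m$ neurons in one layer make non-degenerate local minima global [17] and connect the sublevel sets [15, 16]. Even the claim that *most* activation patterns of a deep ReLU network carry no bad local minimum was shown with a layer of this size [8]. Much smaller deep networks can be trained from a suitable initialization [4], but this says little about the rest of the landscape.

Fiat, Malach and Shalev-Shwartz [7] proposed a model that lies between linear and ReLU networks. A GaLU neuron multiplies a trainable linear function by a random gate that is never trained. With one hidden layer and one output, training reduces to a convex problem, and they proved that $\tilde O(m/d)$ neurons memorize a random sample with $m=O(d^2)$. They left open deep networks and vector-valued outputs, where this reduction is not available. The same units were studied under the name of semi-random features by Kawaguchi, Xie and Song [11], who obtained a partial optimization guarantee in the deep case.

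The closest work to ours is that of Soudry and Carmon [19], on leaky ReLU networks with multiplicative noise on the gates. For one hidden layer they showed that $m/d$ neurons remove all bad differentiable local minima. For deeper networks they had to freeze all but the last two weight matrices at generic values. The obstacle is that a local minimum is not a generic point. Its weights depend on the data, and they may make the Jacobian of the network as degenerate as they like.

In this work we overcome this obstacle, and show that the width that suffices for one hidden layer also suffices for deep networks. We first prove that any two networks can be joined by a polygonal path along which the predictions move on a straight line. We then prove that for almost every sample there are no bad local minima, and we describe all points at which the Hessian is positive semi-definite. Neither result assumes that the weights are close to an initialization. Instead of asking that the weights be generic, we limit how closely they can adapt to generic data.

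## 2 Deep GaLU Networks

Fix inputs $x_1,\dots,x_m\in\mathbb R^d$, with $m\ge2$, and let $X$ be the matrix with these rows. The network has $L\ge1$ hidden layers, of widths $k=k_1,k_2,\dots,k_L$, and $c$ outputs. Its parameters are $\theta=(W_1,\dots,W_{L+1})$, and its output on example $i$ is
$$
f_i(\theta)=W_{L+1}D_i^LW_L\cdots D_i^2W_2D_i^1W_1x_i .
$$
Here $D_i^l$ is the diagonal matrix of gates of layer $l$ on example $i$. The gates do not depend on $\theta$, and as in [7] there are no biases. A gate is *open* if it is non-zero. We write $F(\theta)=(f_1(\theta),\dots,f_m(\theta))\in\mathbb R^{mc}$.

By *random gates* we mean $(D_i^l)_{jj}=\mathbf 1_{x_i^\top u_j^l\ge0}$, with independent $u_j^l\sim N(0,I_d)$. For $L=c=1$ this is the model of [7].

Theorems 1 and 2 concern an arbitrary fixed array of real gates, and hold outside a null set of data. There are finitely many arrays of zeros and ones, so a single null set serves all of them. The theorems therefore apply to such gates even when the gates are computed from the data. Throughout, $C$ denotes a sufficiently large absolute constant.

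## 3 Theoretical Results for Deep GaLU Networks

### 3.1 Diversity of the Gates

If all gates are open then the network is linear, so some assumption on the gates is needed. We need diversity only in the first layer. Let $B\in\mathbb R^{m\times k}$ be given by $B_{ij}=(D_i^1)_{jj}$. For a non-empty set $T$ of examples, denote
$$
\kappa(T)=\min_{0\ne\nu\in\mathbb R^T}\ \#\Big\{j:\ \sum_{i\in T}\nu_iB_{ij}\ne0\Big\}.
$$
Thus the rows of $B$ in $T$ stay independent when fewer than $\kappa(T)$ neurons are removed.

Let $\rho$ be the smallest sine of an angle between two inputs. We assume $\rho>0$, and set $C_\rho=C\rho^{-1}\log(2/\rho)$. For Gaussian inputs with $d\ge C\log(m/\delta)$, we have $\rho\ge1/2$ with probability at least $1-\delta$, so $C_\rho$ is a constant.

**Lemma 1.** *Fix $T$, an integer $t\ge1$ and $\delta\in(0,1)$. If the gates are random and $k\ge C_\rho(|T|+t+\log(1/\delta))$, then $\kappa(T)\ge t$ with probability at least $1-\delta$.*

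### 3.2 Connectivity of the Landscape

For a linear model, the predictions move on a straight line when we interpolate between two parameter vectors. Our first result is that a deep GaLU network can do the same, after a few moves that change no prediction.

**Theorem 1.** *Let $R=\lfloor (L+2)mc/d\rfloor+1$. Assume that $\kappa(T)\ge2cR$ whenever $1\le|T|\le R$, and that every example opens at least $2c$ gates in every hidden layer. Then the following holds for almost every $X$.*

*The map $F$ is onto, and every two parameter vectors $\theta,\tilde\theta$ are joined by a path of $6L+1$ line segments, each of which changes a single weight matrix. On the middle segment $F$ moves linearly from $F(\theta)$ to $F(\tilde\theta)$. On all other segments $F$ is constant.*

**Corollary 1.** *Assume the gates are random, $k_l\ge C(c+\log(mL/\delta))$ for all $l$, and*
$$
k\ge C_\rho\Big[\Big(1+\frac{Lmc}{d}\Big)(c+\log m)+\log\frac1\delta\Big].
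$$
*Then for almost every $X$, with probability at least $1-\delta$, the following holds for all convex $\ell:\mathbb R^{mc}\to\mathbb R$. Every sublevel set of $\ell\circ F$ is path-connected. If $\ell$ attains its minimum then $\ell\circ F$ attains the same value, and there is a non-increasing path from every point to every global minimum.*

A weaker statement is easy. If an arbitrarily small increase of the loss is allowed, we can perturb the upper layers to generic values and then solve a convex problem in $W_1$, as in [14]. Theorem 1 allows no increase, and covers every starting point.

To prove it, we choose $W_1$ so that it gives the current predictions both with the old value of an upper layer and with a fresh one. That layer can then be exchanged at no cost. The difficulty is to show that these two linear systems are compatible.

### 3.3 Local Minima and Gradient Flow

We now take $c=1$ and the square loss $\mathcal L(\theta)=\frac12\sum_i(f_i(\theta)-y_i)^2$. A point is *second-order stationary* if $\nabla\mathcal L=0$ and $\nabla^2\mathcal L\succeq0$ there. Example $i$ is *dead* at $\theta$ if $f_i(\theta)=0$ and $\nabla f_i(\theta)=0$. We use the following condition on the gates:

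> **(D)** The examples can be split into at most $d$ groups $T$, each with $\kappa(T)>m/d$.

**Theorem 2.** *Assume (D). For almost every $(X,y)$:*

1. *At every second-order stationary point, each example is either fitted exactly or dead.*
2. *If every example opens at least one gate in every hidden layer, then every local minimum has zero loss.*
3. *If a skip connection $\beta^\top D_i^1W_1x_i$ with trainable $\beta$ is added to $f_i$, then every second-order stationary point has zero loss.*

Notice that (D) involves neither the depth nor the other widths.

**Corollary 2.** *Assume the gates are random, $k\ge C_\rho(m/d+\log(m/\delta))$, and $k_l\ge\log_2(2mL/\delta)$ for $l\ge2$. Then for almost every $(X,y)$, with probability at least $1-\delta$, every local minimum has zero loss. Moreover, from almost every initialization, gradient flow is either unbounded or converges to a point at which every example is fitted or dead. With the skip connection, this limit has zero loss.*

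The width cannot be reduced by more than a constant factor and the additive logarithm. If all layers have width $k$, there are at most $kd+Lk^2$ parameters, and fitting generic labels takes at least $m$. This forces $k\ge m/(2d)$ whenever $Lm\le2d^2$, which for fixed depth is the regime of [7]. Table 1 compares the results.

**Table 1:** Widths required by different landscape results.

| Paper | Network | Guarantee | Width |
|---|---|---|---|
| Fiat et al. [7] | GaLU, one hidden layer | convex training reaches zero loss | $\tilde O(m/d)$ |
| Soudry, Carmon [19] | deep noisy leaky ReLU, lower layers frozen | smooth local minima are global | $\sqrt m$ |
| Nguyen [16] | deep pyramidal leaky ReLU | connected sublevel sets | $m+1$ |
| Karhadkar et al. [8] | deep ReLU | no bad smooth minima, for most patterns | about $m$ |
| Theorem 1 | deep GaLU, fixed $L$ and $c$ | connected sublevel sets | $\tilde O(m/d)$ |
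| Theorem 2 | GaLU, any depth | all local minima are global | $O(m/d+\log m)$ |
| Theorem 4 | noisy leaky ReLU, any depth | smooth second-order points are global | $2\lceil m/d\rceil$ |

The proof follows a stationary point as the data are perturbed. Perturbing the labels lets us discard the fitted examples. Perturbing the inputs then shows that the remaining examples use at most $m/d$ directions in the first hidden layer. The unused neurons provide negative curvature. The use of generic data to force a rank deficiency is in the spirit of [5].

### 3.4 Exceptional Labels

Theorem 1 holds for all labels, and one may hope that the same is true of Theorem 2. This fails even when the first layer has far more than $m$ weights.

**Theorem 3.** *Let $L\ge3$ and $c=1$, and let all hidden layers have width $k$. Assume the inputs are independent standard Gaussians, the gates are random, $\min(k,d)\ge C\log(mL/\delta)$ and $k^2\le m/C$. Then with probability at least $1-\delta$, the square loss with labels $y=(1,0,\dots,0)$ has a local minimum that is not global.*

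So for fixed depth, at widths between $\tilde O(m/d)$ and order $\sqrt m$, bad local minima do exist. By Theorem 2 they occur only for a null set of labels. By Theorem 1 each of them lies on a plateau that has an exit.

## 4 Relation to ReLU

Consider a network without biases and with activation $z\mapsto\max(z,az)$, where $0\le a<1$. Call $\theta$ *smooth* if no pre-activation vanishes on any example. Near such a point the network has the form of Section 2, with gates in $\{a,1\}$. In the model of Soudry and Carmon [19] we have $a>0$, and each gate is multiplied, on each example, by an independent Gaussian that is drawn once.

**Theorem 4.** *For the square loss, any depth and almost every $(X,y)$:*

1. *A smooth second-order stationary point whose first-layer gates satisfy (D) fits every example on which the last hidden layer is non-zero. If $a>0$, it has zero loss.*
2. *In the model of [19], if $k\ge2\lceil m/d\rceil$, then almost surely every smooth second-order stationary point has zero loss.*

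Soudry and Carmon expected that in a deep network, a positive semi-definite Hessian should generically force a small error. Part 2 confirms this at twice the width of their theorem for one hidden layer, with no layer frozen.

## 5 Discussion

We showed that the benign landscape of a shallow GaLU network survives at any depth, at essentially the same width. Deep GaLU networks thus keep the main optimization property of deep linear networks, while fitting arbitrary labels with a nearly minimal number of parameters. This supports their use as a simplified model.

Our results are qualitative, and give no convergence rate. We do not prove that gradient flow stays bounded, or that it avoids dead examples when there is no skip connection. The dependence on $L$ and $c$ in Theorem 1 may not be optimal, and for $m\gg d^2$ a width below $m/d$ may suffice. Theorem 4 does not cover non-smooth points, and for worst-case data ReLU networks can need almost $m$ neurons to guarantee a descent path [18].

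## A Proofs of Section 3.1

We start with an anti-concentration bound. The idea of flipping a single gate is taken from analyses such as [1].

**Lemma 2.** *Let $z_1,\dots,z_n$ be unit vectors, each at distance at least $\rho\in(0,1]$ from the span of any $s$ or fewer of the others. Let $\xi$ be a standard Gaussian vector and $\sigma_j=\mathbf 1_{\xi^\top z_j\ge0}$. If $P$ is a non-zero multilinear polynomial of degree at most $s$, then*
$$\mathbb P[P(\sigma)\ne0]\ge p_s:=(\rho/32)^{2^s-1}.$$

**Proof.** We use induction on $s$. Constant polynomials are trivial, so assume that the set $J$ of variables appearing in $P$ is non-empty. Put $p=p_{s-1}$ and $\epsilon=\rho p/(4|J|)$. For $j\in J$ write $\xi=\xi'+tz_j$ with $\xi'\perp z_j$. Let $E_j$ be the event that:

- $\partial_jP$ is non-zero at the gates $\mathbf 1_{\xi'^\top z_a\ge0}$, $a\ne j$;
- $|\xi'^\top z_a|>2\epsilon$ for all $a\in J\setminus\{j\}$;
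- $0<|t|\le\epsilon$.

The normalized projections of the other vectors onto $z_j^\perp$ satisfy the hypothesis with $s-1$. So the first condition has probability at least $p$. Each $\xi'^\top z_a$ has variance at least $\rho^2$, so the second fails with probability at most $2\epsilon|J|/\rho=p/2$. The third is independent of these two and has probability at least $\epsilon/2$. Hence $\mathbb P[E_j]\ge p\epsilon/4$.

On $E_j$, the only index $a\in J$ with $|\xi^\top z_a|\le\epsilon$ is $j$, so these events are disjoint. The reflection $t\mapsto-t$ preserves $E_j$ and the measure, and changes $P(\sigma)$ by $\pm\partial_jP\ne0$. So $P(\sigma)\ne0$ on at least half of each $E_j$. The total probability is at least $|J|p\epsilon/8=\rho p^2/32=p_s$. ∎

**Lemma 3.** *Let $v_1,\dots,v_n\in\mathbb R^N$ be i.i.d., with $\mathbb P[a^\top v_1\ne0]\ge p$ for every $a\ne0$. If $np\ge2N$, then they span $\mathbb R^N$ with probability at least $1-e^{-np/8}$.*

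**Proof.** As long as the span is proper, the next vector enlarges it with conditional probability at least $p$. So the failure probability is at most $\mathbb P[\mathrm{Bin}(n,p)<N]$, and the Chernoff bound applies. ∎

**Proof of Lemma 1.** If $\kappa(T)<t$, then some $k-t$ columns of $B$, restricted to $T$, fail to span $\mathbb R^T$. By Lemma 2 with $s=1$, the columns satisfy the hypothesis of Lemma 3 with $p=\rho/32$. Our bound on $k$ gives $t\le k/2$, $(k-t)p\ge2|T|$ and $t\log(ek/t)\le kp/32$. The failure probability is therefore at most
$$(ek/t)^te^{-kp/16}\le e^{-kp/32}\le\delta.\qquad∎$$

## B Proofs of Section 3.2

Write $\omega=(W_2,\dots,W_{L+1})$ for the upper layers, and let $\omega'=(W_2',\dots,W_{L+1}')$ be another value of them. We will turn $\omega$ into $\omega'$ one matrix at a time, from the bottom up. At stage $l\in\{2,\dots,L+1\}$, denote
$$
A_i=D_i^{l-1}W'_{l-1}\cdots W_2'D_i^1,\qquad \Gamma_i^\top=W_{L+1}D_i^L\cdots W_{l+1}D_i^l ,
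$$
where $A_i=D_i^1$ if $l=2$, and $\Gamma_i=I_c$ if $l=L+1$. Define the $k\times c$ matrices
$$
G_i=A_i^\top W_l^\top\Gamma_i,\qquad G_i'=A_i^\top W_l'^\top\Gamma_i .
$$
The output on example $i$ is $G_i^\top W_1x_i$ before $W_l$ is replaced, and $G_i'^\top W_1x_i$ afterwards. The assumptions of Theorem 1 are in force throughout this appendix.

### B.1 Relations Among Few Examples

**Lemma 4.** *Let $E\subseteq\mathbb R^k$ and $Y_i\subseteq\mathbb R^n$, $i\in T$, be subspaces with $\dim E+\sum_i\dim Y_i\le\kappa(T)$. For almost every $V\in\mathbb R^{n\times k}$, the only vectors $w_i\in Y_i$ with $\sum_{i\in T}D_i^1V^\top w_i\in E$ are $w_i=0$.*

**Proof.** The conclusion says that a linear map, which depends polynomially on $V$, is injective. So it is enough to find one good $V$.

Let $v_j$ be the columns of $V$. Coordinate $j$ of the sum is $v_j^\top\sum_iB_{ij}w_i$. If $w=(w_i)\ne0$, then at least $\kappa(T)$ of the vectors $\sum_iB_{ij}w_i$ are non-zero. To see this, apply a linear functional that does not vanish on some $w_i$.

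Choose $\dim E$ coordinates on which the projection of $E$ is injective, and set these columns of $V$ to zero. Now assign further columns one at a time. If some $w\ne0$ makes all assigned coordinates of the sum vanish, pick an unassigned $j$ with $\sum_iB_{ij}w_i\ne0$, and let $v_j$ be this vector. Each step reduces the dimension of the space of such $w$. Before every step fewer than $\kappa(T)$ columns have therefore been assigned, so $j$ exists. When no such $w$ remains, set the other columns to zero.

If the sum lies in $E$, it vanishes on the first chosen coordinates, and so it is zero. By construction, $w=0$. ∎

**Lemma 5.** *Fix $\omega$. For almost every $\omega'$, at every stage and for every $T$ with $|T|\le R$,*
$$
\sum_{i\in T}(G_i\lambda_i+G_i'\mu_i)=0\quad\Longrightarrow\quad\Gamma_i\mu_i=0\ \text{ for all }i\in T .
$$

**Proof.** For $l=2$, apply Lemma 4 with $V=W_2'$, $Y_i=\operatorname{Im}\Gamma_i$ and $E=\sum_{i\in T}\operatorname{Im}G_i$. The dimensions add up to at most $2cR$.

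For $l\ge3$, write $A_i=P_iW_2'D_i^1$, where $P_i=D_i^{l-1}W'_{l-1}\cdots W_3'D_i^2$. Apply Lemma 4 with $V=W_2'$, $E=0$ and
$$Y_i=\operatorname{Im}(P_i^\top W_l^\top\Gamma_i)+\operatorname{Im}(P_i^\top W_l'^\top\Gamma_i).$$
These spaces have dimension at most $2c$ and do not depend on $W_2'$. We get, for each $i\in T$,
$$
P_i^\top W_l'^\top\Gamma_i\mu_i=-P_i^\top W_l^\top\Gamma_i\lambda_i. \tag{1}
$$
Each gate matrix has rank at least $2c$, so $\operatorname{rank}P_i\ge2c$ for almost every $\omega'$. As $W_l'$ varies, $P_i^\top W_l'^\top$ ranges over all linear maps from $\operatorname{Im}\Gamma_i$ to $\operatorname{Im}P_i^\top$. The domain has dimension at most $c$, and so does $\operatorname{Im}(P_i^\top W_l^\top\Gamma_i)$. Hence almost every such map is injective, with an image that meets the latter space only at zero. Then (1) gives $\Gamma_i\mu_i=0$. By Fubini's theorem, all these conditions hold together for almost every $\omega'$. ∎

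### B.2 Proof of Theorem 1

Let $K_0$ be the field generated over $\mathbb Q$ by the gate values. For almost every $X$, its $md$ entries are algebraically independent over $K_0$. Fix such an $X$. We write $\operatorname{trdeg}_K(\cdot)$ for the transcendence degree over $K$ of the field generated by the listed entries. Let $N$ be the number of entries of $\omega$.

**Step 1: making the upper layers nearly independent of the data.** Moves that preserve the predictions are a standard tool [10, 12], and we apply one to each upper layer. For $l=2,\dots,L+1$ in turn, the values of $W_l$ that preserve $F$ form an affine space of codimension at most $mc$. So all but at most $mc$ entries of $W_l$ can be prescribed freely. Choose them to be algebraically independent over $K_0$, $X$ and all earlier values of the weights, and move there on a straight line.

After these $L$ segments, $\operatorname{trdeg}_{K_0}(X,\omega)\ge md+N-Lmc$. Do the same starting from $\tilde\theta$, to obtain $\tilde\omega$.

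Now choose $\omega'$ with entries algebraically independent over $K_0(X,\omega,\tilde\omega)$, and satisfying Lemma 5 for both $\omega$ and $\tilde\omega$. Almost every $\omega'$ will do. Since $(\omega,\omega')$ has $2N$ entries, additivity of the transcendence degree gives
$$
\operatorname{trdeg}_{K_0(\omega,\omega')}(X)\ge md-Lmc. \tag{2}
$$

**Step 2: relations among all the examples.** We claim that at every stage, for all $\lambda_i,\mu_i\in\mathbb R^c$,
$$
\sum_{i=1}^m(G_i\lambda_i+G_i'\mu_i)\,x_i^\top=0\quad\Longrightarrow\quad\Gamma_i\mu_i=0\ \text{ for all }i. \tag{3}
$$
Let $Q$ be the $m\times k$ matrix with rows $q_i=G_i\lambda_i+G_i'\mu_i$, so that $Q^\top X=0$. Its entries lie in $K=K_0(\omega,\omega',\lambda,\mu)$. We have adjoined only $2mc$ numbers, so (2) gives $\operatorname{trdeg}_K(X)\ge md-(L+2)mc$. On the other hand, each of the $d$ columns of $X$ satisfies $\operatorname{rank}Q$ independent linear equations over $K$. Therefore $d\cdot\operatorname{rank}Q\le(L+2)mc$, which means $\operatorname{rank}Q\le R-1$.

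Fix $i$. Multiplying $\sum_aq_ax_a^\top=0$ by $x_i\ne0$ shows that $q_i$ lies in the span of the other rows. It therefore lies in the span of at most $R-1$ of them. This gives a relation $\sum_{a\in T}\nu_aq_a=0$ with $|T|\le R$ and $\nu_i=1$. Lemma 5, applied to the vectors $\nu_a\lambda_a$ and $\nu_a\mu_a$, gives $\Gamma_i\mu_i=0$.

**Step 3: exchanging a layer.** Let $z_i=f_i(\theta)$, and suppose that we have reached stage $l$ with these outputs. Consider the linear system in $W$:
$$
G_i^\top Wx_i=z_i,\qquad G_i'^\top Wx_i=z_i\qquad(i=1,\dots,m).
$$
It is solvable if every relation as on the left of (3) satisfies $\sum_i(\lambda_i+\mu_i)^\top z_i=0$. Take such a relation. By (3) we have $\Gamma_i\mu_i=0$. Since $z_i\in\operatorname{Im}\Gamma_i^\top$, this gives $\mu_i^\top z_i=0$. It also gives $G_i'\mu_i=0$, and hence $\sum_iG_i\lambda_ix_i^\top=0$. The current $W_1$ solves the first half of the system, so $\sum_i\lambda_i^\top z_i=0$.

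Thus a solution $W$ exists. Move $W_1$ to $W$, and then move $W_l$ to $W_l'$. On each of these two segments $F$ is affine and has equal values at the endpoints, so it is constant.

**Step 4: joining the paths.** After $3L$ segments in total, the upper layers equal $\omega'$ and the outputs are still $F(\theta)$. The same construction applies to $\tilde\theta$. The two endpoints differ only in $W_1$, and $F$ is linear on the segment between them.

Finally, (3) with $l=L+1$ and $\lambda=0$ says that the $mc$ coordinates of $F(\cdot,\omega')$ are independent linear forms in $W_1$. So $F$ is onto. ∎

**Proof of Corollary 1.** The value $\kappa(T)$ can only decrease when $T$ grows. So it is enough to apply Lemma 1 with $t=2cR$ to the at most $m^R$ sets of size $\min(R,m)$, and take a union bound. The number of gates that an example opens in layer $l$ is $\mathrm{Bin}(k_l,1/2)$, and the Chernoff bound gives the other assumption of Theorem 1.

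On a segment, a convex function is bounded by the larger of its values at the endpoints. It is non-increasing if the segment ends at a minimizer. The claims follow. ∎

## C Proofs of Section 3.3

The following lemma says that at generic data, every solution of a semialgebraic condition survives a perturbation of the data.

**Lemma 6.** *Let $Z\subseteq\mathbb R^a\times\mathbb R^b$ be semialgebraic. For almost every $z\in\mathbb R^a$, and every $w$ with $(z,w)\in Z$, there is a smooth map on a neighborhood of $z$ whose graph passes through $(z,w)$ and lies in $Z$.*

**Proof.** A semialgebraic set is a finite union of smooth submanifolds [3]. By Sard's theorem, almost every $z$ is a regular value of the projection to $\mathbb R^a$ on each of them. The projection is then a submersion at $(z,w)$, so it has a local section through this point. ∎

### C.1 Proof of Theorem 2

Write $z=(X,y)$ and $r_i=f_i-y_i$. For each set $S$ of examples we apply Lemma 6 to three sets:

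- $Z_S$: the pairs $(z,\theta)$ with $\nabla\mathcal L=0$ and $r_a=0$ for all $a\notin S$.
- $Z_S'$: those pairs in $Z_S$ that also have $f_i=0$ for all $i\in S$.
- $Z_S''$: the triples $(z,\theta,\tau)$ with $(z,\theta)\in Z_S'$ and $\tau>0$, such that $\theta$ minimizes $\mathcal L$ on the ball of radius $\tau$ around it.

All three are semialgebraic, the last one by the Tarski–Seidenberg theorem [3]. We also require the following property of $X$:

> $(\ast)$ For every set $J$ of at most $m/d$ neurons, the $m$ vectors $(B_{ij}x_i)_{j\notin J}$ are linearly independent.

By (D), this holds if all inputs in the $t$-th group equal the basis vector $e_t$. Suitable minors are therefore non-zero polynomials in $X$, and $(\ast)$ holds for almost every $X$.

Fix $z$ outside these finitely many null sets. Let $\theta$ be second-order stationary, with Hessian $H$, and let $S=\{i:r_i\ne0\}$.

**Step 1: discarding the fitted examples.** Let $\mathcal L^S=\frac12\sum_{i\in S}r_i^2$, and let $H^S$ be its Hessian at $\theta$. Then
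$$H=H^S+\sum_{a\notin S}\nabla f_a\nabla f_a^\top.$$
We claim that $H^S\succeq0$. Take a local section $\theta(z)$ of $Z_S$. Along it we have
$$
\nabla_\theta\mathcal L^S=0,\qquad f_a=y_a\quad(a\notin S). \tag{4}
$$
For $a\notin S$ let $v_a=\partial\theta/\partial y_a$. Since $\mathcal L^S$ does not involve $y_a$, differentiating (4) gives $H^Sv_a=0$, and $\nabla f_b^\top v_a=\mathbf 1_{a=b}$ for $b\notin S$.

Given any $v$, put $v'=v-\sum_{a\notin S}(\nabla f_a^\top v)v_a$. Then $\nabla f_b^\top v'=0$ for all $b\notin S$, and so
$$v^\top H^Sv=v'^\top H^Sv'=v'^\top Hv'\ge0.$$

**Step 2: the remaining examples use few directions.** Write $f_i=g_i^\top W_1x_i$, where
$$
g_i=D_i^1W_2^\top\gamma_i,\qquad \gamma_i^\top=W_{L+1}D_i^L\cdots W_3D_i^2 ,
$$
and $\gamma_i=1$ if $L=1$. Denote
$$
E=\operatorname{span}\{g_i:i\in S\},\qquad \mathcal K=\{M\in\mathbb R^{k\times d}:g_i^\top Mx_i=0\text{ for all }i\in S\}.
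$$
Regard $M\in\mathcal K$ as a direction in which only $W_1$ moves. The loss $\mathcal L^S$ is constant in this direction, and $H^S\succeq0$, so $M$ lies in the kernel of $H^S$. In other words, the function
$$
\Phi_M=\langle\nabla_{W_1}\mathcal L^S,M\rangle=\sum_{i\in S}r_i\,g_i^\top Mx_i
$$
has zero gradient with respect to $\theta$ at our point.

By (4), $\Phi_M$ vanishes along the section. By the chain rule, its partial derivative with respect to $x_i$ vanishes too. For $i\in S$ this derivative is $r_iM^\top g_i$, because $g_i^\top Mx_i=0$. Since $r_i\ne0$, we get $M^\top g_i=0$.

So $\mathcal K$ is exactly the space of matrices whose columns are orthogonal to $E$, and its codimension is $d\dim E$. But $\mathcal K$ is defined by at most $m$ equations. Therefore $\dim E\le m/d$.

**Step 3: using the other neurons.** Let $J=\{j:e_j\in E\}$, so that $|J|\le m/d$. Fix $j\notin J$ and a vector $u$. Choose $b\perp E$ with $b_j=1$. Then $M=bw^\top$ lies in $\mathcal K$ for every $w\in\mathbb R^d$.

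Moving $W_2$ in the direction $ue_j^\top$ changes $g_i$ at the rate $B_{ij}(u^\top\gamma_i)e_j$. The derivative of $\Phi_M$ in this direction is zero, and the terms in which $r_i$ is differentiated vanish because $M\in\mathcal K$. Since $w$ is arbitrary, we get
$$
\sum_{i\in S}r_i(u^\top\gamma_i)\,B_{ij}x_i=0\qquad\text{for all }j\notin J .
$$
By $(\ast)$, all the coefficients $r_i(u^\top\gamma_i)$ vanish. This holds for every $u$, so $\gamma_i=0$, and hence $f_i=0$, for every $i\in S$.

With the skip connection, Steps 1–3 apply after appending the row $\beta^\top$ to $W_2$ and the entry $1$ to $\gamma_i$. Then $\gamma_i=0$ is impossible, so $S$ is empty. This proves part 3.

**Step 4: the remaining examples are dead.** We now know that $(z,\theta)\in Z_S'$. Take a local section of $Z'_S$, fix $i\in S$, and let $v=\partial\theta/\partial y_i$. Differentiating $f_i=0$ and $\nabla\mathcal L=0$ gives $\nabla f_i^\top v=0$ and $Hv=\nabla f_i$. So $v^\top Hv=0$. Since $H\succeq0$, it follows that $\nabla f_i=Hv=0$. This proves part 1.

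**Step 5: local minima.** Let $\theta$ be a local minimum, and suppose that $S\ne\emptyset$. Take a local section of $Z_S''$ through it, and keep $X$ fixed. The center and the radius of the ball vary continuously with the labels. So there are $\epsilon>0$ and a cube $U$ centered at $\theta$ such that
$$
\|F(\theta')-y'\|^2\ge\|y_S'\|^2\qquad\text{whenever }\theta'\in U\text{ and }\|y'-y\|\le2\epsilon .
$$
Shrink $U$ so that $\|F(\theta')-F(\theta)\|\le\epsilon$ on it. Given $\theta'\in U$, choose $y_a'=f_a(\theta')$ for $a\notin S$. The inequality becomes
$$\langle y_S',F_S(\theta')\rangle\le\tfrac12\|F_S(\theta')\|^2$$
for every $y_S'$ within distance $\epsilon$ of $y_S$. Maximizing over $y'_S$, and using $\|F_S(\theta')\|\le\epsilon$, gives
$$
\langle y_S,F_S(\theta')\rangle\le-\frac\epsilon2\|F_S(\theta')\| .
$$
The left side is affine in each weight separately. Its average over $U$ therefore equals its value at $\theta$, which is zero. So $F_S$ vanishes on $U$, and hence everywhere, being a polynomial.

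This is impossible. An example $i\in S$ has $x_i\ne0$ and an open gate in every layer, so putting weight on one open path gives $f_i\ne0$. This proves part 2. ∎

### C.2 Proof of Corollary 2

Split the examples into at most $\min(d,m)$ groups of size at most $\lceil m/d\rceil$. Lemma 1 with $t=\lfloor m/d\rfloor+1$ gives (D) with probability at least $1-\delta/2$. In particular, every example opens a gate in the first layer. The probability that some example opens no gate in some other layer is at most $\sum_{l\ge2}m2^{-k_l}\le\delta/2$. So Theorem 2 applies.

We now use two standard facts. A bounded gradient trajectory of a real analytic function converges to a critical point [6]. For a $C^2$ function, the initial points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a null set [2] (see [13] for discrete time). So from almost every initialization, a bounded trajectory converges to a second-order stationary point, and parts 1 and 3 of Theorem 2 apply. ∎

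## D Proof of Theorem 3

With probability at least $1-\delta/2$, the following all hold:

- Every example opens a gate in every layer.
- The example $x_1$ has a closed gate in each of the layers $L-1$ and $L$.
- The normalized gate vectors of the last three hidden layers have pairwise inner products of absolute value at most $1/6$.

By the last property, any four of these vectors have a Gram matrix with eigenvalues at least $1/2$. So they satisfy the hypothesis of Lemma 2 with $s=3$ and $\rho=1/2$. Below, "open" and "closed" refer to $x_1$.

**A cut.** Call a node of the network *front* if it is an input, a neuron of a layer $l\le L-2$, a closed neuron of layer $L-1$, or an open neuron of layer $L$. Call the other nodes, including the output, *back*. Let $\xi$ be the vector of weights on edges from a front node to a back node, and let $\eta$ be the remaining weights. The vector $\xi$ has at most $3k^2$ entries.

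Every path from an input to the output uses an edge of $\xi$. A path that is open for $x_1$ uses two of them, one entering layer $L-1$ and one entering the output. Hence, locally uniformly in $\eta$,
$$
F=J(\eta)\xi+O(\|\xi\|^2),\qquad f_1=O(\|\xi\|^2), \tag{5}
$$
where $J(\eta)$ is a matrix that depends continuously on $\eta$.

**A point where $J$ is injective.** Fix a neuron $p_0$ of layer $L-2$, and closed neurons $j_0$ and $q_0$ of layers $L-1$ and $L$. Define $\eta_0$ as follows. Every row of $W_1$ is $e_1^\top$, and $W_2,\dots,W_{L-2}$ are all-ones matrices. The following edges have weight one, and all others have weight zero:

- from $p_0$ to each closed neuron of layer $L-1$;
- from $j_0$ to each open neuron of layer $L$;
- from each open neuron of layer $L-1$ to $q_0$;
- from each closed neuron of layer $L$ to the output.

Let $\sigma_p(x)$ be the gate of neuron $p$. Let $\phi(x)$ be the first coordinate of $x$, multiplied by the numbers of gates that $x$ opens in layers $1,\dots,L-3$. The row of $J(\eta_0)$ for an input $x$ is $\phi(x)$ times the vector with entries:

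- $\sigma_p\sigma_j\sigma_{q_0}$, for an edge from $p$ in layer $L-2$ to an open $j$;
- $\sigma_{p_0}\sigma_j\sigma_q$, for an edge from a closed $j$ in layer $L-1$ to a closed $q$;
- $\sigma_{p_0}\sigma_{j_0}\sigma_q$, for an edge from an open $q$ to the output.

These are distinct monomials of degree three. Condition on the gate vectors and on $x_1$, and apply Lemmas 2 and 3 to $x_2,\dots,x_m$. Since $m\ge Ck^2$, the monomials are linearly independent on the sample with probability at least $1-\delta/2$. Also, $\phi(x_i)\ne0$ for all $i$, almost surely on the event above. So $J(\eta_0)$ is injective.

**The local minimum.** By (5), there are $a,b>0$ such that $\|F\|^2\ge a\|\xi\|^2$ and $|f_1|\le b\|\xi\|^2$ near the point $(\xi,\eta)=(0,\eta_0)$. Let $t=a/(2b)$. Near this point,
$$
\|F-te_1\|^2=t^2+\|F\|^2-2tf_1\ge t^2 ,
$$
with equality at the point itself. So it is a local minimum for the labels $te_1$. Dividing $W_{L+1}$ by $t$ turns it into a local minimum for the labels $e_1$, with $F=0$.

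It is not a global minimum. Some network has $f_1>0$, and scaling down its last matrix gives a smaller loss than that of the zero predictor. ∎

## E Proof of Theorem 4

There are finitely many arrays of gates with entries in $\{a,1\}$. So for almost every $(X,y)$, Theorem 2 holds for all of those that satisfy (D). Near a smooth point the loss equals that of the network with the same gates held fixed. By part 1 of Theorem 2, an example that is not fitted has $\nabla f_i=0$. But the gradient of $f_i$ with respect to $W_{L+1}$ is the output of the last hidden layer. If $a>0$, this output is non-zero at every smooth point. This proves part 1.

For part 2, put $n=\lceil m/d\rceil$. Almost surely, for each of the finitely many sign patterns, all the noisy gates are non-zero and every square submatrix of $B$ is invertible. A non-zero combination of at most $n$ rows of $B$ then has at most $n-1$ zero entries. So for $|T|\le n$,
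$$\kappa(T)\ge k-n+1>m/d.$$
Hence (D) holds for every sign pattern. For each such value of the noise, the argument for part 1 applies to almost every $(X,y)$, and Fubini's theorem completes the proof. ∎
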